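# Uniqueness and Expressive Power for Tree-Structured Recursive Probability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive probability model is a finite description of an infinite Bayesian network. It may determine a unique distribution even though its recursion never bottoms out. We find exactly what such models can express, in the basic language of Pfeffer and Koller (finite ranges, no shared objects, no argument passing) and for queries without evidence. Let the local probabilities be generated by coins whose biases $p$ range over $(0,1)^d$. We prove that $f:(0,1)^d\to(0,1)$ is a query probability in a knowledge base with a unique model for every $p$ if and only if it is a coordinate of a continuous, isolated real solution of a polynomial system over $\mathbb Q$. Requiring evaluation to terminate removes precisely the functions that are not analytic. For $d=1$, the class consists of the algebraic functions that are analytic in an odd root of $p-a$ near each point $a$, and it stays the same if only the answer to the query is required to be unique.

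## 1 Introduction

Relational languages make it easy to write probability models in which an attribute of one object depends on the same attribute of other objects, without end. There are two ways to give such a model a meaning. One can run it as a stochastic program and insist that it halt (Koller, McAllester, & Pfeffer 1997). Or one can read it as a set of constraints on a probability measure (Pfeffer & Koller 2000). Pfeffer and Koller showed that, in their basic language, the constraints can always be satisfied, and that their anytime algorithm converges to the answer of a query whenever that answer is unique. They argued that the second reading is the stronger one, and asked for a general theory of when it gives a unique distribution.

Such a theory should say what a uniquely defined model can express. The corresponding question for halting computations has been studied extensively, under the name of Bernoulli factories (Keane & O'Brien 1994; Nacu & Peres 2005; Flajolet, Pelletier, & Soria 2011; Paes Leme & Schneider 2022). The closest work is (Mossel & Peres 2005). For one unknown bias, it shows that finite automata produce exactly the rational functions and that pushdown automata produce only algebraic ones, and it asks whether they produce them all.

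Models that do not halt are studied as recursive tree processes (Aldous & Bandyopadhyay 2005; Mach, Sturm, & Swart 2020), where the aim is to analyze a given recursion. Bournez, Fraigniaud, and Koegler (2012) obtain individual algebraic numbers as stable equilibria of population dynamics. These works do not describe how a uniquely defined probability can depend on the parameters, in particular at singular points.

In this paper, we give that description for the basic language. The parameters are $d$ coin biases, every requirement is imposed on all of $(0,1)^d$, and answers take values in $(0,1)$. Our main result (Theorem 4.1) is that the answers of knowledge bases with a unique model are exactly the coordinates of continuous isolated solutions of polynomial systems. Isolation is a weak, local property. The system may be singular, and it may have many other solutions. We show that isolation can nevertheless be converted into a recursion that forgets every boundary condition.

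The construction uses terminating models as components, so we first determine their power: they give the analytic algebraic functions (Theorem 3.1). For one parameter, we then make the main class explicit and show that it contains every unique answer, even in knowledge bases with many models (Theorem 5.1). A unique answer can have a cube-root singularity inside $(0,1)$, but never a square-root singularity or a corner.

## 2 Recursive Probability Models

We use the basic language of (Pfeffer & Koller 2000), with conditional probability functions given by coin tosses. Let $U=(0,1)^d$.

**Definition 2.1:** A *parametric knowledge base (KB)* consists of:

- A finite set of *classes*, one of which is the class of the top-level object.
- For each class, finitely many *complex attributes*. Each gives an object of the class a *child* of a specified class. Every class is reachable from the top-level class.
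- For each class, a finite list of *simple attributes*, each with a finite range and a *rule*. A rule is a finite decision tree whose leaves are values. An internal node tosses a coin, tests an earlier simple attribute of the same object, or tests a simple attribute of a child. The bias of a coin is a rational number or one of $p_1,\dots,p_d$. ■

Longer attribute chains can be expressed by adding attributes that copy values. The objects form a tree. The *state* of an object is the tuple of its simple attributes.

**Definition 2.2:** A *model* at $p\in U$ is a joint distribution of all the states such that, for every $k$, the states at depths less than $k$ follow the rules given the states at depth $k$. A *query* is a set of states of the top-level object. It has the *unique answer* $f$ if, for every $p\in U$, every model at $p$ gives it probability $f(p)$. ■

This is the Pfeffer–Koller semantics, stated for an exhausting sequence of network fragments. Any event involving finitely many variables can be made a query by copying values upward.

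We call a KB *forgetful* if, for every $p$ and every class, the law of an object's state given the states $k$ levels below it converges to a fixed law as $k\to\infty$, uniformly in those states. A forgetful KB has a unique model. Indeed, given the states at depth $j+k$, the objects at depth $j$ are independent, and their laws converge as $k\to\infty$.

We call a KB *terminating* if, for every $p$, lazy evaluation of every variable halts with probability one. Lazy evaluation follows the rule, evaluates a parent when it is tested, and remembers the result. A terminating KB is forgetful, because the probability that evaluation reaches depth $k$ tends to zero.

**Example 2.3:** Each person has three informants and a Boolean opinion. With probability $2/3$ she adopts the majority opinion of her informants. Otherwise she tosses a $p$-coin. Write the probability of opinion 1 as $(1+z)/2$. One level of the recursion maps $z$ to
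$$z-\tfrac13\big(z^3-(2p-1)\big).$$
The rule is monotone, so every boundary condition is sandwiched between the two constant ones. These give monotone sequences that converge to the only fixed point. The KB is therefore forgetful, with answer $\big(1+\sqrt[3]{2p-1}\big)/2$. ■

Let $\Delta$ be the product, over the classes, of the simplices of laws of states. Define $G_p:\Delta\to\Delta$ by giving each object independent children with the specified laws and applying the rules. This map is polynomial in both arguments, with rational coefficients. By Kolmogorov's extension theorem, each fixed point gives a model in which objects of equal depth are independent. Distinct fixed points give distinct models.

**Lemma 2.4:** *There is a nonempty face $\Delta'$ of $\Delta$ such that, for all $p\in U$, the map $G_p$ preserves $\Delta'$ and has no fixed point on its relative boundary.*

**Proof:** The support of $G_p(x)$ depends only on the support of $x$, and not on $p$. Hence the invariant faces do not depend on $p$, and the smallest face containing a fixed point is invariant. Take a minimal nonempty invariant face. ■

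By Brouwer's theorem, $\Delta'$ always contains a fixed point. We next define the algebraic objects that will describe answers.

**Definition 2.5:** Let $P(p,y)$ be a finite system of polynomials over $\mathbb Q$. A *branch* of $P$ is a continuous map $y:U\to\mathbb R^n$ with $P(p,y(p))=0$. It is *isolated* if some neighborhood of its graph in $U\times\mathbb R^n$ contains no other real solutions. It is *regular* if $\partial P/\partial y$ has rank $n$ along its graph. A *Nash function* is a real-analytic function on $U$ that is algebraic over $\mathbb Q(p)$. ■

Regular branches are isolated. Throughout, "semialgebraic" means semialgebraic over $\mathbb Q$. The graph of an isolated branch is a connected component of the solution set over $U$, so it is semialgebraic. Nash functions are the analytic semialgebraic functions.

We use four standard facts. Numbers refer to (Bochnak, Coste, & Roy 1998), applied over the real algebraic numbers.

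- **(F1)** Let $\Theta:\Omega\to(0,\frac12]$ be continuous and semialgebraic, with $\Omega$ bounded and $\{\Theta\ge\delta\}$ compact for every $\delta>0$. Then every positive continuous semialgebraic function on a closed subset of $\Omega$ exceeds $\Theta^N$ for large $N$. This is polynomial growth (Proposition 2.6.2) on the graph of $1/\Theta$.
- **(F2)** Let a polynomial $F$ be positive on a set $\{g_i\ge0,\ h_j=0\}$, with all polynomials over $\mathbb Q$. Then $\sigma F=1+\sigma'$ on that set, where $\sigma,\sigma'$ are sums of terms, each a product of some $g_i$ times the square of a rational polynomial (Stengle 1974). It follows that $(1+\sigma_1)F=1+\sigma_2$, with $\sigma_1=\sigma+\sigma'$ and $\sigma_2=\sigma'+\sigma F^2$.
- **(F3)** An open semialgebraic set is a finite union of sets $\{g_1>0,\dots,g_k>0\}$, for polynomials with real algebraic coefficients (Theorem 2.7.2).
- **(F4)** Every Nash function is a coordinate of a regular branch. This is the Artin–Mazur theorem (Theorem 8.4.4). Algebraic coefficients are removed by making them new coordinates, constrained by their minimal polynomials.

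Put $\ell=\prod_j p_j(1-p_j)$. By (F1), the powers of $\ell$ eventually fall below any positive continuous semialgebraic function on $U$. Whenever we choose a "sufficiently small" Nash function, we mean such a power.

## 3 Terminating Semantics

Our main construction needs coins whose biases are arbitrary Nash functions. This section supplies them, and shows that termination can supply nothing more.

**Theorem 3.1:** *A function $f:U\to(0,1)$ is the answer of a query in a terminating KB if and only if it is a Nash function.*

### 3.1 Arithmetic with Coins

A *program* is a KB in which each class has one simple attribute and each test consults its own child. We describe programs as recursive procedures with finitely many return values. A *coin* is an answer $U\to(0,1)$ of a terminating program. Products, complements and averages of coins are coins.

Let $\mathcal S$ be the set of ratios of coins. It is closed under addition, multiplication and division, and it contains all coins and positive rationals. The set $\mathcal R=\mathcal S-\mathcal S$ is a ring.

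A program can choose an index with probabilities proportional to given $s_1,\dots,s_k\in\mathcal S$. After clearing denominators, the $s_i$ are coins. It then picks $i$ uniformly, tosses $s_i$, and repeats until it sees heads. In particular, $f$ is a coin whenever $f$ and $1-f$ belong to $\mathcal S$.

The next lemma builds on the random-walk constructions of square roots in (Wästlund 1999; Mossel & Peres 2005).

**Lemma 3.2:** *If $a\in\mathcal R$, $\delta\in\mathcal S$ and $m\ge1$, then $a^2+\delta$ and $\delta^{1/m}$ belong to $\mathcal S$.*

**Proof:** Both constructions use procedures that succeed or fail. Calls are made in sequence, any failure ends the whole computation, and each call has a positive chance of failing at once. Such programs terminate.

Write $a=s-t$ with $s,t\in\mathcal S$. Put $\kappa=\delta/(4(t+1+\delta))$ and $x=t+\kappa$. A procedure fails, succeeds, or calls itself twice, with probabilities proportional to $\kappa,s,x$. Its failure probability $v$ satisfies
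$$(\kappa+s+x)v=\kappa+x(2v-v^2),$$
so $a=\kappa/v-xv$. Therefore
$$a^2+\delta=(\kappa/v+xv)^2+4\kappa\big(1+\kappa(4t+3+4\delta)\big)\in\mathcal S.$$

For roots it suffices to treat a coin $c$. Let $u_j=c^{j/m}$ for $1\le j\le m$. Then $u_j^2=c_ju_{j'}$, where $(c_j,j')=(1,2j)$ if $2j\le m$, and $(c_j,j')=(c,2j-m)$ otherwise. Put $\lambda=c/2$ and $z=1-\lambda$. Procedure $j$ calls itself twice, calls procedure $j'$, succeeds, or fails, with respective probabilities
$$\frac z2,\qquad \frac{c_j}2,\qquad \frac{1-c_j}{2z},\qquad \frac{\lambda(c_j-\lambda)}{2z}.$$
These lie in $\mathcal S\cup\{0\}$ and sum to one. The numbers $y_j=(1-u_j)/z\in(0,1)$ satisfy the fixed-point equations
$$y_j=\frac z2y_j^2+\frac{c_j}2y_{j'}+\frac{1-c_j}{2z}.$$
A terminating program has only one fixed point, so the $y_j$ are the success probabilities. Thus $c^{1/m}=1-zy_1$ is a coin. ■

A *Bernstein product* is a product, possibly empty, of factors $z_i$ and $1-z_i$.

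**Lemma 3.3:** *Let $F$ be a polynomial in $z$ over $\mathcal R$ that is positive on $U\times[0,1]^n$. Then $(1+\sigma_1)F=1+\sigma_2$ on that set, where $\sigma_1,\sigma_2$ are sums of terms $smg^2$, with $s\in\mathcal S$, $m$ a Bernstein product and $g\in\mathcal R[z]$. Moreover, every positive function in $\mathcal R$ belongs to $\mathcal S$.*

**Proof:** Write the coefficients of $F$ as differences of coins divided by a common coin $c$. Take one terminating program containing all these coins. Each coin is then a linear function of its fixed point $x$. The conditions
$$0\le p_j\le1,\qquad x\in\Delta,\qquad x=G_p(x),\qquad t\ell c=1$$
have exactly one solution $(x,t)$ for each $p\in U$, and none for other $p$. On this set all coordinates belong to $\mathcal R$. By Lemma 2.4, the functions $p_j$, $1-p_j$ and $x_i$ belong to $\mathcal S\cup\{0\}$. Apply (F2) to the product of this set with $[0,1]^n$.

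For the last claim take $n=0$. Lemma 3.2 gives
$$1+\sum_{j=1}^J s_jg_j^2=\sum_{j=1}^J s_j\Big(g_j^2+\frac1{Js_j}\Big)\in\mathcal S,$$
so $F$ is a ratio of elements of $\mathcal S$. ■

### 3.2 Solving Equations

Consider polynomial maps $\Psi:\mathbb R^n\to\mathbb R^n$ of degree at most $D$, where $D\ge1$. Let $M$ count the monomials of degree at most $D$, and put $\eta=1/(2DM)$. If all coefficients are at most $\eta$ in absolute value, then $\Psi$ is a $\frac12$-contraction of $[-1,1]^n$ in the maximum norm. Its fixed point $H(c)$ is a Lipschitz semialgebraic function of its coefficient vector $c$. Call $c$ *small* if the inequalities are strict.

**Lemma 3.4:** *If $c$ has entries in $\mathcal R$ and is small throughout $U$, then $H(c)$ has entries in $\mathcal R$.*

**Proof:** Procedure $i$ returns a sign. It selects each monomial with probability $\eta$, and returns a fair sign if none is selected. If the selected monomial has coefficient $\gamma$ in $\Psi_i$, it draws a sign with mean $\gamma/\eta$, which is possible by Lemma 3.3. It multiplies this sign by one recursive call for each factor of the monomial.

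A call makes at most $\frac12$ further recursive calls on average, so the program terminates. Its means form a fixed point of $\Psi$. ■

A regular solution can be rescaled into this form. Suppose that $P(y)=0$ and that $L$ is a left inverse of $P'(y)$. Set
$$\Psi(z)=z-\tilde L\,P(\tilde y+sz)/s.\tag{1}$$
When $\tilde y=y$ and $\tilde L=L$, the constant and linear terms vanish and the others are $O(s)$. Choose $s>0$ small, and then choose $\tilde y,\tilde L$ close enough to $y,L$. The coefficient vector $c$ of $\Psi$ is then small, $|y-\tilde y|<s$, and $y=\tilde y+sH(c)$. Rational choices show that every real algebraic number belongs to $\mathcal R$.

To use (1) for functions, we need approximations that stay accurate near the boundary of $U$.

**Lemma 3.5:** *Let $f$ and $\epsilon>0$ be continuous semialgebraic functions on $U$. Some $a\in\mathcal R$ satisfies $|f-a|<\epsilon$ throughout $U$.*

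**Proof:** Let $\bar{\mathcal R}$ be the set of continuous semialgebraic functions that can be approximated in this way for every $\epsilon$. It is a ring, and by Lemma 3.3 it contains the reciprocals of its positive elements. With $a$ it contains $|a|^{1/m}$, which is approximated by $(a^2+\ell^{2N})^{1/2m}$. It is therefore closed under maxima and minima. By Lemma 3.4, it is closed under applying $H$ to small vectors.

Let $\alpha$ be an ultrafilter of semialgebraic subsets of $U$. Identify two semialgebraic functions if they agree on a member of $\alpha$. This gives a real closed field $k$, algebraic over the subfield generated by $p_1,\dots,p_d$ (Bochnak, Coste, & Roy 1998, Section 7.3). Let $K\subseteq k$ be the fraction field of the image of $\bar{\mathcal R}$. We show that $K=k$.

The field $K$ contains the positive roots of its positive elements. It is also closed under $H$. To see this, write a small vector over $K$ as $a/b$, with entries from $\bar{\mathcal R}$. Using absolute values, maxima and minima, arrange that $b\ge0$ and $|a_i|\le\eta b$ on all of $U$. The function $bH(a/b)$, extended by zero where $b=0$, differs from $bH(a/(b+\ell^N))$ by at most a constant times $\ell^N$. It therefore belongs to $\bar{\mathcal R}$.

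We now run the Newton–Puiseux argument. Call an element of $k$ *finite* if it is bounded by an integer, and write $\mathrm{st}$ for the real number infinitesimally close to it. It suffices to show that each finite $\theta$ lies in $K$. Take $F\in K[X]$ with finite coefficients, $F(\theta)=0$ and $\mathrm{st}\,F\ne0$. We use induction on the multiplicity $j$ of $\mathrm{st}\,\theta$ as a root of $\mathrm{st}\,F$.

If $j=1$, apply (1) to $\mathrm{st}\,F$ with rational $s,\tilde y,\tilde L$. The strict inequalities persist for $F$ and $\theta$, so $\theta\in K$.

If $j>1$, then $F^{(j-1)}$ has a root infinitesimally close to $\theta$, and this root lies in $K$ by the first case. Translate it to zero and write $F=\sum a_iX^i$. Now $a_{j-1}=0$ and $\mathrm{st}\,a_j\ne0$, while $\theta$ and the $a_i$ with $i<j$ are infinitesimal. Put
$$s=\max_{i<j}|a_i|^{1/(j-i)}\in K.$$
The equation $F(\theta)=0$ bounds $|\theta|$ by an integer multiple of $s$, so we may assume $s>0$. The standard part of $F(sX)/s^j$ has degree $j$, no term of degree $j-1$, and some nonzero lower term. All its roots thus have multiplicity less than $j$. By induction, $\theta/s\in K$. This proves $K=k$.

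For each $\alpha$ we can now choose $a,b\in\bar{\mathcal R}$ such that the open set $V=\{|fb-a|<\epsilon b\}$ belongs to $\alpha$. Finitely many such sets $V_i$ cover $U$, since otherwise their complements would lie in a common ultrafilter. By (F3), a sum of products of positive parts of polynomials gives $\varphi_i\in\bar{\mathcal R}$ that is positive on $V_i$ and zero elsewhere. The function $\sum\varphi_ia_i/\sum\varphi_ib_i$ belongs to $\bar{\mathcal R}$ and is within $\epsilon$ of $f$. Since $\epsilon$ was arbitrary, $f\in\bar{\mathcal R}$. ■

**Proof of Theorem 3.1:** Let $f$ be Nash. By (F4), it is a coordinate of a regular branch $y$. With $J=\partial P/\partial y$, the left inverse $L=(J^TJ)^{-1}J^T$ is continuous and semialgebraic. In (1), choose $s$ sufficiently small, and then choose $\tilde y,\tilde L$ over $\mathcal R$ by Lemma 3.5. Lemma 3.4 gives $f\in\mathcal R$. By Lemma 3.3, both $f$ and $1-f$ belong to $\mathcal S$, so $f$ is a coin.

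Conversely, consider a terminating KB. Its unique fixed point $\mu(p)$ is semialgebraic and lies in the relative interior of $\Delta'$. By the implicit function theorem, it suffices to show that the derivative of $G_p$ at $\mu(p)$ fixes no nonzero vector parallel to $\Delta'$.

We pass to a monotone polynomial system, as in (Etessami & Yannakakis 2009). Use one index for each class and each nonempty partial assignment to its attributes. Let $m$ be the injective linear map that sends a point of $\Delta$ to the probabilities of these assignments.

For an index $i$, evaluate its attributes lazily inside one object, treating the children as oracles. Each run contributes the probability of its tosses, times one variable for the answers given by each consulted child. Summing over the runs that produce $i$ gives a polynomial $\Pi_i$ with nonnegative coefficients, and $\Pi\circ m=m\circ G_p$. By induction, $\Pi^k(0)_i$ is the probability of producing $i$ without reaching depth $k$. Hence $\Pi^k(0)$ increases to $x=m(\mu)$.

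Discard the indices with $x_i=0$, which vanish on all of $m(\Delta')$. Put $J=\Pi'(x)$, and suppose that $Jh=h$ for a nonzero $h$ parallel to $m(\Delta')$. Draw an edge $i\to j$ when $J_{ij}>0$. Choose a strongly connected component $B$ such that $h_B\ne0$ and $h$ vanishes at all other indices reachable from $B$. Then $J_{BB}h_B=h_B$.

The spectral radius of $J_{BB}$ is at most one. Otherwise, subtracting a small multiple of its Perron vector from $x$ gives $x'\ge0$ with $\Pi(x')\le x'$, contradicting $\Pi^k(0)\to x$. By the Perron–Frobenius theorem, we may therefore assume $h_B>0$.

Now $h\ge0$ on the indices reachable from $B$, and $\Pi$ acts on these indices without reference to the others. Nonnegativity of the coefficients gives $\Pi^k(x+th)\ge x+th$ there, for all $k$ and $t>0$. But $x+th\in m(\Delta')$ for small $t$, so forgetfulness gives $\Pi^k(x+th)\to x$. This is a contradiction. ■

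Thus $\mathcal R$ is the ring of Nash functions, and $\mathcal S$ consists of its positive elements.

**Corollary 3.6:** *If a KB that is allowed coins with Nash biases in $(0,1)$ is forgetful, then some ordinary forgetful KB has the same answers.*

**Proof:** Replace each such toss by a test of a new child that runs the appropriate terminating program. Fix the states $j+k$ levels below an original object. In its first $j$ levels, the substituted tosses are independent of one another and of the original objects at level $j$. Their biases converge uniformly to the intended ones as $k\to\infty$. Now let $j\to\infty$. ■

## 4 Unique Models

We can now state the main result.

**Theorem 4.1:** *A function $f:U\to(0,1)$ is the answer of a query in a KB that has a unique model for every $p\in U$ if and only if it is a coordinate of an isolated branch.*

The answer in Example 2.3 is an isolated branch of $(2y-1)^3=2p-1$. It is not analytic, so no terminating KB expresses it. Other kinds of singularity appear with two parameters.

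**Example 4.2:** Put $u=p_1-\frac12$ and $v=p_2-\frac12$. The system
$$(u^2+v^2)y=u^3,\qquad (u^2+v^2)y'=u^2v,\qquad y^2+y'^2=uy$$
has exactly one real solution for each $p$, and that solution is continuous. Hence $\frac12+u^3/(u^2+v^2)$, given the value $\frac12$ at $u=v=0$, is the answer of a KB with a unique model. ■

Necessity is short. If the model is unique, so is the fixed point $\mu(p)$. It is continuous because its graph is closed, and it lies in the relative interior of $\Delta'$. Consider the equations $x=G_p(x)$ on the affine hull of $\Delta'$, with one more coordinate for the query probability. Every real solution near the graph of $\mu$ has $x\in\Delta'$, and so lies on that graph.

The rest of this section proves sufficiency. Fix an isolated branch $y:U\to\mathbb R^e$ of a system $P$, with $y_1=f$. We construct a polynomial vector field that always points toward the branch, make it compatible with probabilities, and turn it into a KB. From here on, polynomials in $z$ have Nash coefficients.

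### 4.1 Pointing at the Branch

We first move the other real solutions out of the way. Choose $s$ sufficiently small that $2s<\min(f,1-f)$ and every other real solution over $p$ is farther than $4s$ from $y(p)$. This is possible because the distance from $(p,y(p))$ to the other real solutions, if there are any, is positive, continuous and semialgebraic. By Lemma 3.5, choose a Nash map $\tilde y$ with $|y-\tilde y|<s/4$.

For $y'\in\mathbb C^e$, put $u=(y'-\tilde y)/s$ and define
$$\omega_0(y')=\tfrac12+\sum_i u_i^2,\qquad \omega_i(y')=\omega_0(y')+u_i\quad(1\le i\le e).$$
The *target* $w=\omega(y)$ lies in the interior of $I=[0,1]^{e+1}$. Every other real solution has $|u|>3$, so all coordinates of its image exceed 1. Nonreal points have nonreal images. We can recover $f$ by
$$f=\tilde y_1+s(w_1-w_0).\tag{2}$$

Substitute $y'_i=\tilde y_i+s(z_i-z_0)$ into $P$. Let $Q_0$ be the sum of the squares of the resulting polynomials and of $z_0-\frac12-\sum_i(z_i-z_0)^2$. The only zero of $Q_0$ in $I$ is $w$.

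**Definition 4.3:** The *progress* of a vector field $V$ at $(p,z)$ is $\langle V(p,z),w(p)-z\rangle$. A finite list of fields *guides* to $w$ if, for every $p\in U$ and every $z\ne w(p)$ in the cube, some field has nonzero progress and the first such field has positive progress. ■

We cannot use the field $w-z$, since $w$ need not be Nash. Instead we multiply over all the conjugates of $w$. The nonreal conjugates come in pairs, and the other real ones lie beyond the cube, so neither kind changes the sign.

**Lemma 4.4:** *Some finite list of polynomial vector fields guides to $w$ on $I$.*

**Proof:** We define semialgebraic sets $U=T_1\supset T_2\supset\cdots$. Given a nonempty $T_k$, let $Z$ be its complex Zariski closure over $\mathbb Q$, and let $Y$ be that of the graph of $y$ over $T_k$. Both have dimension $\dim T_k$, and $P$ vanishes on $Y$.

Over a component of $Z$ of largest dimension, the generic fiber of $Y$ is finite and reduced. As the characteristic is zero, there is $E\in\mathbb Q[p]$, not identically zero on $Z$, such that $Y$ is a finite étale cover of constant degree $q$ over $Z\setminus\{E=0\}$. Set $T_{k+1}=T_k\cap\{E=0\}$. The Zariski closures strictly decrease, so the sequence reaches the empty set.

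For $p\in T_k\setminus T_{k+1}$, the fiber $Y_p$ consists of $q$ distinct complex solutions of $P$. It contains $y(p)$ and is closed under conjugation. The product of a polynomial over $Y_p$ is its norm, which is a polynomial in its coefficients over $\mathbb Q[p,1/E]$.

Choose a set $\Lambda$ of $eq+1$ rational probability vectors in $\mathbb R^{e+1}$, any $e+1$ of which are linearly independent. Put
$$V_k=E^{2N}\sum_{\lambda\in\Lambda}\lambda\prod_{y'\in Y_p}\langle\lambda,\omega(y')-z\rangle,$$
where the pairing is bilinear. For large $N$, this agrees on $T_k\setminus T_{k+1}$ with a polynomial field that is defined on all of $U$ and vanishes on $T_{k+1}$. We use that field. On $T_k\setminus T_{k+1}$ the earlier fields vanish, and the progress of $V_k$ is
$$E^{2N}\sum_{\lambda\in\Lambda}\langle\lambda,w-z\rangle^2\prod_{y'\in Y_p,\ y'\ne y(p)}\langle\lambda,\omega(y')-z\rangle.$$

Let $z\in I$. A real $y'\neq y(p)$ contributes a positive factor, and a conjugate pair contributes a squared modulus. Every term is therefore nonnegative. If $z\ne w$, all $q$ vectors $\omega(y')-z$ are nonzero, and each is annihilated by at most $e$ members of $\Lambda$. Some term is therefore positive. ■

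### 4.2 Staying Inside the Cube

A field can be implemented by rules only if it never asks for a negative probability. We need an algebraic guarantee of this that holds on all of $U$.

Call a polynomial *manifestly positive* if it is a combination of Bernstein products with positive Nash coefficients, in which the empty product occurs. Such polynomials are closed under sums and products. For a fixed set of monomials, $1+g$ is manifestly positive when the coefficients of $g$ are uniformly small enough. Indeed, for a monomial $m$ and $|c|<\eta$, we have
$$cm=(c+\eta)m+\eta(1-m)-\eta,$$
and $1-m$ is a sum of Bernstein products.

**Lemma 4.5:** *We can append coordinates to the target, obtaining a continuous semialgebraic map $w:U\to(0,1)^n$, with the following properties. Here $\phi=\prod_i z_i(1-z_i)$.*

1. *Some nonnegative polynomial $Q$ has $w$ as its only zero in $[0,1]^n$.*
2. *Some list of polynomial fields guides to $w$ on $[0,1]^n$.*
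3. *There are polynomials $A,B$, with $B$ manifestly positive, such that $\phi A=B$ at $z=w$.*

**Proof:** Let $\phi_0$ be the product of $z_i(1-z_i)$ over the original coordinates. Since $Q_0+\phi_0>0$ on $U\times I$, Lemma 3.3 gives
$$(1+\sigma_1)\phi_0=1+\sum_j s_jm_jg_j^2\qquad\text{at }z=w.$$
By rescaling $g_j$ and $s_j$, we can make the coefficients of the $g_j$ as small as we wish. Then choose $\delta$ sufficiently small.

For each $j$, add coordinates $a_j,b_j$. Their targets $a_j^*,b_j^*$ are the positive solution of $a_j-b_j=g_j(w)$ and $a_jb_j=\delta$. At the extended target,
$$\begin{aligned}
(1+\sigma_1)\phi_0&=\Big(1-2\delta\sum_j s_jm_j\Big)+\sum_j s_jm_j(a_j^2+b_j^2),\\
a_jb_j&=\delta,\\
(1-a_j)(1+b_j)&=1-g_j-\delta,\\
(1-b_j)(1+a_j)&=1+g_j-\delta.
\end{aligned}$$
Every right side is manifestly positive. The last two identities show that the new targets are less than 1. Multiplying all the identities proves (3).

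For (1), take
$$Q=Q_0+\sum_j\big((a_j-b_j-g_j)^2+(a_jb_j-\delta)^2\big).$$

For (2), extend the old fields by zero. Append one field that is zero in the original coordinates and has components $\delta+a_jg_j-a_j^2$ and $\delta-b_jg_j-b_j^2$ in the new ones. It is needed only when the original coordinates are at their targets. Its components then equal $(a_j^*-a_j)(a_j+b_j^*)$ and $(b_j^*-b_j)(b_j+a_j^*)$, so its progress is positive away from the extended target. ■

We now merge the list into a single field.

**Lemma 4.6:** *There is a polynomial field of the form*
$$V=\phi V'+B'(\tilde w-z),\tag{3}$$
*with $B'$ manifestly positive and $\tilde w:U\to(0,1)^n$ Nash, such that $V(w)=0$ and*
$$|z+\epsilon V(z)-w|<|z-w|\tag{4}$$
*for all $p\in U$, all $z\ne w$ in the cube, and all $0<\epsilon\le1$.*

**Proof:** Let $\Omega$ be the set of $(p,z)\in U\times[0,1]^n$ with $z\ne w(p)$. Put
$$\Theta=\ell^N\big((B-\phi A)^2+\phi Q\big),$$
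with $N$ so large that $\Theta\le\ell$ on the cube. This polynomial vanishes at $w$. It is positive on $\Omega$, because the first term is positive on the boundary of the cube and the second at the remaining interior points. The sets $\{\Theta\ge\delta\}$ are compact, so (F1) applies. Every power of $\Theta$ is a manifestly positive polynomial plus a multiple of $\phi$.

Choose a Nash map $\tilde w$ closer to $w$ than the boundary of the cube is. Then $\tilde w-z$ has positive progress on that boundary. Multiply every field in the guiding list by $\phi$, and append $\tilde w-z$. The new list still guides to $w$.

Let $W,W'$ be the last two fields, with progress $g,g'$. Consider the closed subset of $\Omega$ on which all earlier fields have zero progress. There $g\ge0$, and $g>0$ wherever $g'\le0$. By (F1), for large $N$ we have $g>\Theta^N(1+|g'|)$ on the part where $g'\le0$. So we can replace $W,W'$ by $W+\Theta^NW'$ and still have a guiding list.

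Repeating this leaves one field $W$, of the form (3), with positive progress on $\Omega$. By (F1) again, $V=\Theta^NW$ satisfies $|V|^2\le\langle V,w-z\rangle$ for large $N$. It still has the form (3), and it vanishes at $w$. Expanding the square gives (4). ■

### 4.3 Forgetting the Boundary

Inequality (4) describes a recursion whose children all have the same law. An arbitrary boundary condition can give them different laws. We handle this by making each object mostly copy its children. Averaging gains an amount proportional to the variance among the children, and this pays for the error that the variance causes.

The KB has a main class with $n$ Boolean attributes and $D$ children of the same class. Here $D\ge4n^3$ is large enough for the following substitution. Write the children's states as $\xi^1,\dots,\xi^D$, with average $\bar\xi$.

In the $i$-th component of (3), write $\phi$ as its defining product, $V'_i$ in monomials, and $B'$ in manifestly positive form. Replace each occurrence of a variable $z_j$ by bit $j$ of a child, using a different child for each occurrence. Average over all permutations of the children, and call the result $\hat V_i$. The map $\hat V$ is the polar form of $V$ (Ramshaw 1989): it is symmetric, affine in each argument, and equal to $V$ on the diagonal.

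Given the children, the bits of the object are drawn independently with biases
$$\pi_i=\bar\xi_i+\epsilon\hat V_i(\xi^1,\dots,\xi^D),$$
where $\epsilon$ is a sufficiently small Nash function.

These biases lie in $(0,1)$. If the children disagree on bit $i$, then $\bar\xi_i\in[1/D,1-1/D]$. If they agree, the substituted $\phi$ is zero and the substituted $B'$ is positive, so $\hat V_i$ points strictly into the interval.

**Lemma 4.7:** *For sufficiently small $\epsilon$, this KB is forgetful, and the limiting mean of the state is $w$.*

**Proof:** Suppose the children are independent, with mean vectors $z^1,\dots,z^D$. The mean of the parent is
$$\Phi=\bar z+\epsilon\hat V(z^1,\dots,z^D).$$
Put $v=\frac1D\sum_j|z^j-\bar z|^2$, and expand $\hat V$ at $(\bar z,\dots,\bar z)$. The linear term vanishes by symmetry, so $|\hat V-V(\bar z)|\le Cv$. Here $C$ is bounded by a power of $1/\ell$, so we can require $\epsilon C<1/(2\sqrt n)$.

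Suppose every $z^j$ is within $r$ of $w$, where $0<r\le\sqrt n$. Then $|\bar z-w|^2\le r^2-v$, and so $|\bar z-w|\le r-v/(2\sqrt n)$. By (4),
$$|\Phi-w|\le|\bar z+\epsilon V(\bar z)-w|+\epsilon Cv<r.\tag{5}$$
If $v>0$, strictness comes from the choice of $\epsilon$. If $v=0$, it comes from (4) or from $V(w)=0$.

Fix $p$. Let $r_k$ be the largest distance from $w$ of the mean state, over all assignments to the states $k$ levels below. Given such an assignment, the children are independent. The sequence $r_k$ is nonincreasing. If its limit $r$ were positive, compactness would give vectors within $r$ of $w$ whose image is at distance $r$, contrary to (5). Thus $r_k\to0$.

It remains to control the correlations between the bits. Let $d_k$ be the total variation diameter of the set of laws of the state, over the same assignments.

First consider the rule with $\epsilon=0$, which copies each bit from an independently chosen child. If the chosen children are distinct, the bits are independent, and two boundary conditions give laws within $2nr_k$ of each other. A repeated child has probability at most $n^2/D$, and in that case the laws are within $nd_k$.

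The actual rule differs from this one by a kernel with entries $O(\epsilon)$. Two joint laws of the children are within $Dd_k$ of each other. The difference between the rules therefore contributes at most $C'\epsilon d_k$, with $C'$ bounded by a power of $1/\ell$. Requiring $C'\epsilon\le\frac14$, we get
$$d_{k+1}\le2nr_k+(n^3/D+C'\epsilon)d_k\le2nr_k+\tfrac12d_k.$$
Hence $d_k\to0$. The laws at level $k+1$ are mixtures of those at level $k$, so they converge uniformly to one law. ■

Finally, add a top-level object with one child $\xi$ of the main class and one Boolean attribute of bias $\tilde y_1+s(\xi_1-\xi_0)$. This bias lies in $(0,1)$ by the choice of $s$. By (2), the attribute equals 1 with probability $f$. Corollary 3.6 removes the Nash biases, completing the proof of Theorem 4.1. ■

## 5 Unique Answers

For the Pfeffer–Koller bounds to converge to a single value, it is enough that all models agree on the query. With one parameter, we show that this weaker requirement admits no new functions, and we identify the functions explicitly.

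**Theorem 5.1:** *Let $d=1$ and $f:(0,1)\to(0,1)$. The following are equivalent.*

1. *$f$ is an answer in a KB with a unique model for every $p$.*
2. *$f$ is the unique answer of a query in some KB.*
3. *$f$ is algebraic over $\mathbb Q(p)$, and for each $a\in(0,1)$ there are an odd $m$ and a function $g$, real-analytic at zero, such that $f(p)=g\big((p-a)^{1/m}\big)$ on a neighborhood of $a$.*

The last condition is a form of the arc symmetry of (Kurdyka 1988). Our proof of its necessity rests on the classical fact that a generic fixed-point problem has an odd number of solutions.

**Proof:** Clearly (1) implies (2).

*(2) implies (3).* Identify the affine hull of $\Delta'$ with $\mathbb R^n$, using rational coordinates. Let $q$ be the affine function that gives the query probability. Every fixed point $x\in\Delta'$ of $G_p$ has $q(x)=f(p)$. Thus $f$ is semialgebraic with a closed graph, so it is algebraic and continuous. If $n=0$, it is constant.

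Otherwise fix $a\in(0,1)$ and $N\ge1$. Choose $c\in\mathbb R^n$ with coordinates algebraically independent over $\mathbb Q(a)$, and consider
$$x-G_{a+t}(x)=t^Nc.\tag{6}$$
The right side is a generic point over $\mathbb Q(a,t)$. So (6) has finitely many solutions in the algebraically closed field of convergent complex Puiseux series, and all have nonsingular Jacobian. For small $t>0$, their values are exactly the complex solutions of (6), and these are distinct and nonsingular.

Let $\Sigma$ consist of the series solutions whose limit at $t=0$ exists and lies in $\Delta'$. Such a limit is a fixed point of $G_a$, so it is an interior point by Lemma 2.4. The real members of $\Sigma$ therefore give exactly the solutions in $\Delta'$ for small $t>0$. The map $x-G_a(x)$ has Brouwer degree one on $\Delta'$, so there is an odd number of them. The other members come in conjugate pairs. Hence $|\Sigma|$ is odd.

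Write all members of $\Sigma$ as power series in $\tau=t^{1/(2^jm)}$, with $m$ odd. Complex conjugation and the substitutions $\tau\mapsto\zeta\tau$, where $\zeta^{2^j}=1$, generate a 2-group that acts on $\Sigma$. A 2-group acting on a set of odd size fixes some member. That member is a real power series $x(t)$ in $t^{1/m}$. It solves (6), and lies in $\Delta'$, for small $t$ of either sign.

Take a compact interval around $a$. On its product with $\Delta'$, the continuous semialgebraic function $f(p)-q(x)$ vanishes wherever $x-G_p(x)$ does. The Łojasiewicz inequality (Bochnak, Coste, & Roy 1998, Corollary 2.6.7) gives
$$|f(p)-q(x)|^L\le C\,|x-G_p(x)|,$$
with $L$ independent of $N$. Thus, on both sides of zero,
$$f(a+t)=q(x(t))+O(|t|^{N/L}).$$

The algebraic function $f$ has a convergent Puiseux expansion on each side of $a$. Since $N$ is arbitrary, every exponent on the right has an odd denominator. The right expansion is therefore $g(t^{1/m_0})$, with $g$ analytic and $m_0$ odd. It agrees with $q(x(t))$ in all terms of order below $N/L$. So for $t<0$ the difference $f(a+t)-g(t^{1/m_0})$ vanishes to every order. Being a convergent Puiseux series, it is zero.

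*(3) implies (1).* By Theorem 4.1, it suffices to find an isolated branch. The function $f$ fails to be analytic at only finitely many points, all algebraic. We use induction on their number. If there are none, apply (F4).

Otherwise let $a$ be such a point, with $m$ as in (3). Put
$$\beta=a^{1/m},\qquad \alpha=\beta+(1-a)^{1/m},\qquad \psi(t)=\beta^m+(\alpha t-\beta)^m.$$
The map $\psi$ is a homeomorphism of $(0,1)$, and a local analytic diffeomorphism except at $\beta/\alpha$. The function $f\circ\psi$ satisfies (3) and is analytic at $\beta/\alpha$, so it has fewer singular points. By induction, it is a coordinate of an isolated branch $y(t)$ of some system $P(t,y)$.

Add the equation $\psi(t)=p$ and the minimal polynomials of $\alpha$ and $\beta$. Then $p\mapsto(\alpha,\beta,t,y(t))$, with $t=\psi^{-1}(p)$, is an isolated branch that has $f$ as a coordinate. ■

**Corollary 5.2:** *Consider unique answers with values in $(0,1)$.*

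1. *For any $d$, two such answers that agree on a nonempty open subset of $U$ agree everywhere.*
2. *For $d=1$, a nonconstant answer satisfies $|f(p)-f(a)|\sim C|p-a|^\gamma$ at each $a\in(0,1)$, with the same $C>0$ and $\gamma$ on both sides. The exponents $\gamma$ that occur are exactly the positive rationals with odd denominator.*

**Proof:** For $d=1$, the difference of two answers is locally analytic in an odd root. If it vanishes on one side of a point, it vanishes on both. This proves (1) for one parameter. For general $d$, restrict to segments between rational points $p,p'\in U$. Each bias $(1-t)p_j+tp'_j$ is produced by a finite rule from a $t$-coin, so the first case applies. Continuity gives the rest.

For (2), take the first nonconstant term of $g$, which exists by (1). Each stated exponent is attained by $\big(1+(2p-1)^\gamma\big)/2$. ■

For example, no query has the unique answer $\min(p,1-p)$ or $\big(1+|2p-1|^{1/2}\big)/2$, although both functions are continuous and algebraic.

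## 6 Conclusions and Future Work

We have determined the expressive power of the basic recursive language under both of its semantics. Terminating knowledge bases express the regular branches of polynomial systems, and knowledge bases with a unique model express the isolated branches. The measure-theoretic semantics is therefore strictly stronger, and what it adds is precisely the isolated branches that are not analytic.

Several questions remain. Our results characterize the functions that can be expressed; they do not give a procedure for deciding whether a given KB has a unique model. For $d\ge2$, we do not know whether a unique answer in a KB with many models must come from an isolated branch. We have not bounded the size of our constructions. Finally, our necessity arguments depend on the objects forming a tree and passing finitely many values upward, so shared objects and inverse attributes will need different methods.
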